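# A COMPACT SEMIDEFINITE RELAXATION OF THE PERFECTLY MATCHABLE SUBGRAPH POLYTOPE THAT IS EXACT FOR ±1 OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas and Pulleyblank obtained the perfectly matchable subgraph polytope of a bipartite graph by projecting a small system in node and edge variables. For general graphs the corresponding system describes the matching polytope, whose linear and semidefinite formulations are exponentially large in the worst case. We show that a different lifting avoids this obstacle for all objectives with coefficients ±1. For every graph, the polytope has a semidefinite relaxation of polynomial size that is exact for all these objectives at once. Equivalently, the $\ell_1$-distance from any node set to the relaxation is the number of nodes missed by a maximum matching of the induced subgraph. The proof compares the blossoms of two node sets by hashing, bounds the hashing errors by sums of squares, and then eliminates them. It is an existence proof, and it does not give a formulation of the entire polytope.

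## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes, and let $\langle Y\rangle$ be the subgraph induced by $Y\subseteq V$. Call $X\subseteq V$ *matchable* if $\langle X\rangle$ has a perfect matching. The incidence vectors of the matchable sets span the *perfectly matchable subgraph polytope* $P$.

For bipartite $G$, Balas and Pulleyblank [3] represented $P$ as the projection of a system with one additional variable per edge. They later described $P$ for arbitrary graphs [4], but there the edge variables must satisfy Edmonds's odd set constraints [6]. For complete graphs, the polytope defined by those constraints needs linear formulations of exponential size (Rothvoss [15]), and also semidefinite formulations of exponential size [14]. A small representation of matchability must therefore come from some other lifting.

We prove that every graph has a semidefinite relaxation of $P$ of size $n^{O(1)}$ that is exact for all $2^n$ objectives in $\{-1,1\}^V$. Such a relaxation keeps every 0-1 point at its true $\ell_1$-distance from $P$.

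The closest earlier results known to us apply to general sets of 0-1 points. A Boolean circuit for membership gives a small linear relaxation that excludes every infeasible point, though possibly by a tiny margin (Yannakakis [18], Hrubeš [10]). From a Boolean formula of size $s$, Fiorini, Huynh and Weltge [8] obtain a relaxation of size $O(ns^j)$ that preserves distances up to $j$. In our problem the distances range up to $n$, and the exponent of our bound does not depend on them.

The result falls short of a compact formulation of $P$ itself. We prove nothing about general objectives, nor about linear formulations of polynomial size.

Section 2 states the theorem and two consequences. Section 3 attaches a nested family of blossoms to a node set. Section 4 derives the basic inequality by comparing two such families, with an error term caused by hashing. Section 5 makes the error small. Section 6 removes it and carries out the projection.

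## 2. Motivation: The Distance to a Matchable Set

Let $\operatorname{def}(Y)$ be the number of nodes missed by a maximum matching of $\langle Y\rangle$. For $x\in[0,1]^V$ put
$$d(x,Y)=\sum_{v\in Y}(1-x_v)+\sum_{v\notin Y}x_v .$$
If $X$ is matchable, the edges of a perfect matching of $\langle X\rangle$ that lie inside $Y$ miss at most $|X\triangle Y|$ nodes of $Y$. Hence
$$d(x,Y)\ge \operatorname{def}(Y),\qquad Y\subseteq V, \tag{2.1}$$
is valid for $P$. Equality holds at the node set of a maximum matching of $\langle Y\rangle$. If $c$ is $1$ on $Y$ and $-1$ elsewhere, then $cx=|Y|-d(x,Y)$. Thus a relaxation of $P$ is exact for all ±1 objectives precisely when it satisfies (2.1).

A *semidefinite formulation of size $r$* represents a set as a linear image of an affine section of the cone of positive semidefinite $r\times r$ matrices.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every graph on $n\ge2$ nodes, some set $Q$ with $P\subseteq Q\subseteq[0,1]^V$ satisfies (2.1) and has a semidefinite formulation of size at most $n^C$.*

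The nontrivial inequalities of [4] have the form
$$x(S)-x(\Gamma(S))\le |S|-k(S). \tag{2.2}$$
Here $\langle S\rangle$ has $k(S)$ components, all odd, and $\Gamma(S)$ is the set of neighbors of $S$ outside $S$.

**Corollary 2.2.** *$Q$ satisfies (2.2) whenever $V\setminus(S\cup\Gamma(S))$ is empty or induces a bipartite graph.*

*Proof.* Let $C_1,C_2$ be the color classes. Then $\operatorname{def}(S\cup C_i)\ge k(S)+|C_i|$. Average the inequalities (2.1) for $S\cup C_1$ and $S\cup C_2$. ∥

The second consequence concerns edge variables. Identify graphs on $p$ nodes with their 0-1 edge vectors, and write $\nu(H)$ for the size of a maximum matching of $H$.

**Corollary 2.3.** *For even $p$ there is a set $Q'\subseteq[0,1]^{E(K_p)}$, with a semidefinite formulation of size $p^{O(1)}$, that contains every graph having a perfect matching and lies at $\ell_1$-distance exactly $p/2-\nu(H)$ from every graph $H$.*

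*Proof.* Obtain $G$ by subdividing each edge of $K_p$ twice. Given $z$, let $x(z)$ be $1$ on the original nodes and $z_e$ on the two nodes inserted in $e$. Put $Q'=\{z:x(z)\in Q\}$. The node set corresponding to $H$ has deficiency $p-2\nu(H)$, so (2.1) bounds the distance from below. The bound is attained by adding $p/2-\nu(H)$ edges to $H$. ∥

It matters that both added and deleted edges are counted. The one-sided inequalities $\sum_{e\notin H}z_e\ge p/2-\nu(H)$, with nonnegativity and the degree equations, define the perfect matching polytope. By [14], no relaxation of polynomial size implies all of them.

## 3. Nests of Blossoms

We first fix our conventions. A *matrix* is a real function of two arguments, which we call its two *sides*. A *rectangle* is a product set of argument pairs.

Write $f\ge_L g$ if $f-g$ is a sum of $n^{O(1)}$ nonnegative matrices of rank one. Write $f\ge_S g$ if $(f-g)(a,b)=\operatorname{tr}(\Lambda_a\Theta_b)$ for positive semidefinite matrices $\Lambda_a,\Theta_b$ of order $n^{O(1)}$. Products of matrices are entrywise. The following rules come from direct sums and tensor products of factorizations.

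- The relation $\ge_L$ implies $\ge_S$.
- Polynomially many relations of one kind can be added.
- The product of two matrices that are $\ge_L0$ is again $\ge_L0$, and likewise for $\ge_S$.
- If $f$ has polynomial rank, then $f^2\ge_S0$.
- A relation survives restriction to a rectangle, and substitution of a function of either argument for that argument.

A *view* is the partition into polynomially many rectangles, called *cells*, that results when the two sides take turns disclosing a bounded number of items, each having $n^{O(1)}$ possible values. A relation may be checked separately on each cell. In particular, a nonnegative matrix that is constant on each cell is $\ge_L0$. This is the usual correspondence between protocols and factorizations [7], [18].

A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. Call $Y$ *critical* if all components of $\langle Y\rangle$ are factor-critical, and write $K_u(Y)$ for the component containing $u$. We use two classical facts.

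**(A)** (See [12].) Every $Y$ has a subset $B(Y)$, which we fix, such that $Y\setminus B(Y)$ is critical and has $|B(Y)|+\operatorname{def}(Y)$ components. Every maximum matching of $\langle Y\rangle$ matches $B(Y)$ into distinct components and misses one node in each remaining component.

**(B)** ([6]; see [16, Chapters 25–26].) Given a graph with a perfect matching and integer edge weights $w$, one can find in polynomial time a laminar family of odd sets and numbers $y_S$, nonnegative for $|S|>1$, with two properties. For each edge $e$, the sum of $y_S$ over the sets that $e$ leaves is at most $w_e$. The sum of all $y_S$ is the minimum weight of a perfect matching.

Let $e=uv$ be an edge of a factor-critical component $K$. Let $\mathcal T_e$ be the set of vectors $\chi^N+\chi^{N'}+\chi^e$, where $N$ and $N'$ are perfect matchings of $\langle K-u\rangle$ and $\langle K-v\rangle$. A weight vector $w\in\{1,\dots,n^6\}^E$ is *generic* for a critical set if, for any two edges $e,f$ in one of its components, $\mathcal T_e\cup\mathcal T_f$ has a unique vector of minimum weight.

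**Lemma 3.1.** *The pairs $(Y,Z)$ of critical sets can be partitioned into $n^{O(1)}$ rectangles, on each of which one fixed $w$ is generic for both $Y$ and $Z$.*

*Proof.* We use the isolation argument of [13]. Choose $w$ uniformly. With all weights but $w_g$ fixed, the minimum over $\mathcal T_e\cup\mathcal T_f$ is the lower envelope of lines of slopes $0,1,2$, so it has at most two breakpoints. If two minimizers differ at $g$, then $w_g$ is a breakpoint. Hence $w$ fails to be generic for a given set with probability at most $2|E|^3/n^6\le1/4$.

Take $8n+1$ independent weight vectors. By Hoeffding's inequality, a given set has a nongeneric majority with probability less than $2^{-n}$. So some list has a generic majority for every critical set.

Majority has a monotone formula of polynomial size [17]. It accepts the indices generic for $Y$ and rejects the indices not generic for $Z$. As in [11], descend from the output while keeping this property. The side $Y$ chooses at disjunctions and the side $Z$ at conjunctions. The leaf reached names an index generic for both, and the pairs reaching a given leaf form a rectangle. ∥

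Fix $w$. A *nest* of a component $K$ is a laminar family on $K$, containing $K$ and all singletons, together with numbers $y_S$ for $S\ne K$ that are positive when $|S|>1$. The *children* of a member are the maximal members properly contained in it. For $v\in S\ne K$ put
$$\tau_S(v)=\sum(y_T: v\in T\subseteq S).$$
Distinct members containing $v$ have distinct values $\tau_S(v)$.

**Lemma 3.2.** *If $w$ is generic for a critical set, then for each of its components $K$ one can compute in polynomial time a nest with the following properties.*

(i) *If an edge $uv$ joins distinct children $S\ni u$ and $T\ni v$ of a member, then $\tau_S(u)+\tau_T(v)\le w_{uv}$. Call the edge* tight *if equality holds.*

(ii) *The tight edges between the children of a nonsingleton member form a single odd cycle through all these children.*

(iii) *All $y_S$ and $\tau_S(v)$ are half-integers of absolute value at most $n^7$.*

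*Proof.* Assume $|K|\ge3$. Let $N_v$ be a perfect matching of $\langle K-v\rangle$ of minimum weight $\alpha(v)$. Add a node $\rho$, and edges $\rho v$ of weight $-\alpha(v)$. Every $N_v+\rho v$ is then a minimum weight perfect matching.

Apply (B). Replace the sets containing $\rho$ by their complements, adding the values of sets that become equal. Keep $K$, the singletons, and the other sets of positive value. The result is a nest satisfying (i). During this proof, $y_K$ denotes the value attached to $K$. By complementary slackness, the edges of $N_v$ are tight, exactly one edge of $N_v+\rho v$ leaves each member, and
$$\sum_{T\ni v}y_T=-\alpha(v). \tag{3.1}$$

Let $S$ be a nonsingleton member, and let $H_S$ be the multigraph of tight edges on its children. For $v\in S$, the matching $N_v$ pairs off all children except the one containing $v$. So $H_S$ is factor-critical.

Following [5], put $\lambda(uv)=w_{uv}+\alpha(u)+\alpha(v)$. This is the minimum weight in $\mathcal T_{uv}$, attained by $z_{uv}=\chi^{N_u}+\chi^{N_v}+\chi^{uv}$. By (3.1), all edges of $H_S$ have the same value $\lambda_S=-2\sum_{T\supseteq S}y_T$. By genericity they have the same vector $z_{uv}$, whose support therefore contains all of them.

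Counted with multiplicity, exactly two edges of $z_{uv}$ leave each child. Thus $H_S$ is factor-critical with maximum degree two, which gives (ii).

Finally, if $T$ is a child of $S$ and $v\in T$, then $\tau_T(v)=\lambda_S/2-\alpha(v)$. This is a half-integer of absolute value at most $n^7/2$. Each $y_T$ is such a number or a difference of two, which gives (iii). ∥

The *nest of a critical set* is the union of the nests of its components, each computed by one fixed algorithm. From now on we put $y_K=+\infty$ for every component $K$.

## 4. Comparing Two Nests

In this section the two sides are critical sets $Y$ and $Z$ for which $w$ is generic.

A *record* is a triple $(i,v,\tau)$, where $0\le i\le n$, $v\in V$, and $\tau$ is a half-integer with $|\tau|\le n^7$. A nest defines two kinds of sets of records.

First, for a nonsingleton member $S$ and $v\in S$, let $\beta_S(v)=\tau_T(v)$, where $T$ is the child containing $v$. Put
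$$R(S)=\{(0,v,\beta_S(v)):v\in S\}.$$
The *key* of $S$ is $(v,\beta_S(v))$, where $v$ is its least node in a fixed order of $V$. The key of a singleton is its node, and its set $R$ is empty. Distinct members of a nest have distinct keys.

Second, let $e$ be a tight edge with a direction. List the children on its cycle periodically as $S_1,S_2,\dots$, so that $e$ runs from $S_1$ to $S_2$. For $0\le j\le n$ put
$$L(e,j)=\{(i,v,\tau_{S_i}(v)):1\le i\le j,\ v\in S_i\}.$$

A *question* is a possible key or a pair $(e,j)$. Each side *answers* it with the corresponding set $R(S)$ or $L(e,j)$, or with $\emptyset$ if it has no such member or tight edge.

Regard sets of records as vectors over $\mathbb F_2$, and fix any linear map $h$ from these vectors to strings of $O(\log n)$ bits. For a question $q$, let $\Delta_q$ be the number of records lying in exactly one of the two answers. Let $e_q$ be $1$ if the answers have the same image under $h$, and $0$ otherwise. The errors of $h$ are measured by
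$$\Phi_h=\sum_q e_q\Delta_q\ \ge_L 0 .$$
Write $f\succeq g$ if $f-g+n^{c}\Phi_h\ge_L0$ for an absolute constant $c$. *The constant $c$ will never depend on $h$ or on its output length.*

A cell of a view is *dirty* if, throughout the cell, some fixed $e_q$ equals $1$ and some fixed record lies in exactly one answer to $q$. Otherwise it is *clean*. On a dirty cell $\Phi_h\ge_L1$, so $f\succeq g$ holds there whenever $f-g\ge_L-n^{c}$. The number of cells does not affect the coefficient of $\Phi_h$, since the cells are disjoint.

Square brackets denote indicators. For sets of records $A,A'$ held by the two sides,
$$[h(A)\ne h(A')]\le_L|A\triangle A'| . \tag{4.1}$$
To see this, order the records, and let $t_i$ indicate that the images differ when only the first $i$ records are retained. Then $t_i-t_{i-1}\le[\text{record }i\text{ lies in }A\triangle A']$. Both sides are constant on the cells of a view, and summation gives (4.1).

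A member $S$ of either nest is *paired* if the other nest has a member $S'$ with the same key $q$, and $e_q=1$. We then call $S'$ its *partner*. Define
$$\mu(S)=[S\text{ is not paired}],\qquad \sigma(S)=[S\text{ is paired}]\operatorname{sign}(y_S-y_{S'}),\qquad \psi(S)=\mu(S)+\sigma(S),$$
with $\operatorname{sign}(\infty-\infty)=0$. Thus $\psi(S)\in\{-1,0,1\}$. Members are addressed by their keys, so each of these quantities is a matrix that is constant on the cells of a view.

**Lemma 4.1.** *Let $uv$ be a tight edge of $Z$ joining children $S\ni u$ and $T\ni v$. There is a view on whose clean cells the following hold.*

(i) *$\psi(S)+\psi(T)\ge0$.*

(ii) *If $\psi(S)=\psi(T)=0$, then $uv$ is a tight edge of $Y$ joining the children $S'\ni u$ and $T'\ni v$. Moreover $\tau_{S'}(u)=\tau_S(u)$ and $\tau_{T'}(v)=\tau_T(v)$.*

*Proof.* Disclose $u,v$ and the data determining $\psi(S),\psi(T)$. Disclose also the records of $u$ and $v$, or their absence, in the answers to the keys of $S$ and $T$.

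An unpaired member has $\psi=1$, so assume that both are paired. On a clean cell, $S'$ contains $u$ but not $v$, and $T'$ contains $v$ but not $u$. Hence $S'$ and $T'$ are disjoint proper subsets of one component of $Y$. Also
$$\tau_S(u)-\tau_{S'}(u)=y_S-y_{S'},\qquad \tau_T(v)-\tau_{T'}(v)=y_T-y_{T'} .$$
Lemma 3.2(i) and the positivity of $y$ on nonsingletons give
$$\tau_{S'}(u)+\tau_{T'}(v)\le w_{uv}=\tau_S(u)+\tau_T(v).$$
Equality requires that $S',T'$ be children of the same member and that $uv$ be tight in $Y$. Both assertions follow. ∥

**Lemma 4.2.** *If $S$ is a member of the nest of $Z$ with children $S_1,\dots,S_\ell$, then $\sum_j\psi(S_j)\succeq\mu(S)$.*

*Proof.* Number the children periodically along their cycle. Disclose $\ell$ and the directed edge $e$ from $S_1$ to $S_2$. Put $\psi_j=\psi(S_j)$ and $\Psi=\psi_1+\dots+\psi_\ell$.

By Lemma 4.1, $\psi_j+\psi_{j+1}\succeq0$. Since $\ell$ is odd, each of $2\Psi$, $\Psi+\psi_j$ and $\Psi-\psi_j$ is a sum of such terms. Therefore $\Psi\succeq0$, and
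$$\Psi\succeq1\ \text{ on any cell that is dirty or on which some }\psi_j\text{ is a nonzero constant.} \tag{4.2}$$

Take the view of Lemma 4.1 for $e$. By (4.2), only clean cells with $\psi_1=\psi_2=0$ need attention. There $e$ lies on the cycle of a member $T$ of the nest of $Y$, whose key we disclose. Its children, listed periodically from $e$, are $T_1=S_1',\ T_2=S_2',\ T_3,\dots$

Put $t_j=1-e_{(e,j)}$, so that $t_0=0$. We have the identity
$$\Psi-\mu(S)=(1-t_n)\Psi+\bigl(t_n-\mu(S)\bigr)-\sum_{j=1}^n t_{j-1}(1-t_j)(\Psi-1)+\sum_{j=1}^n t_j(1-t_{j-1})(\Psi-1).$$
We show that each of the four terms, taken with its sign, is $\succeq0$. For the first, this follows from $\Psi\succeq0$.

For the second, note that $\mu(S)\le_L|R(S)\triangle R(T)|$. If the keys of $S$ and $T$ agree, this is (4.1). If they differ, the lexicographically smaller key supplies a record lying in only one of the two sets.

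Next, $(0,v,\tau)$ lies in a side's set $R$ exactly when some $(i,v,\tau)$ lies in its set $L(e,n)$. Disclosing such an $i$, separately for each $(v,\tau)$, gives $|R(S)\triangle R(T)|\le_L\Delta_{(e,n)}$. Hence
$$\mu(S)-t_n\le_L(1-t_n)\mu(S)\le_L\Phi_h.$$

For the third term, (4.1) gives
$$t_{j-1}(1-t_j)\le_L(1-t_j)\Delta_{(e,j-1)}\le_L(1-t_j)\Delta_{(e,j)}\le_L\Phi_h ,$$
and $\Psi-1\le_Ln$.

For the fourth, fix $j$, and take a view that determines $t_{j-1}$ and $t_j$. If $j\ge3$, include the views of Lemma 4.1 for the edges $S_{j-2}S_{j-1}$ and $S_{j-1}S_j$. For $i=j-2,j-1$, choose an end $v_i\in S_i$ of one of these edges. Disclose the record $(i,v_i,\tau_{S_i}(v_i))$, and whether it lies in the answer of $Y$ to $(e,j-1)$.

Consider a cell with $t_{j-1}=0$ and $t_j=1$. We must show that $\Psi\succeq1$ on it. By (4.2), we may assume that the cell is clean and that all disclosed values $\psi_i$ vanish.

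We claim that $T_j=S_j'$. This is known for $j\le2$. For $j\ge3$ and $i=j-2,j-1$, cleanness and Lemma 4.1(ii) give
$$\tau_{T_i}(v_i)=\tau_{S_i}(v_i)=\tau_{S_i'}(v_i),$$
so $T_i=S_i'$. By Lemma 4.1(ii) again, $S_j'$ is a neighbor of $T_{j-1}$ on its cycle. It differs from $S_{j-2}'=T_{j-2}$, because $\ell\ge3$. Hence it is $T_j$.

Since $h$ is linear, it distinguishes the two sets of records with first coordinate $j$. Since $\psi_j=0$, we have $y_{S_j}=y_{T_j}$, so these two sets differ in exactly $\Delta_q$ records, where $q$ is the key of $S_j$. Now $e_q=1$, and (4.1) gives $1\le_L\Phi_h$ on the cell. Thus $\Psi\succeq1$ there. ∥

**Theorem 4.3.** *Let $t$ be the number of components of $Z$ paired with components of $Y$. Then*
$$|Y\triangle Z|\succeq k(Y)+k(Z)-2t .$$

*Proof.* Sum Lemma 4.2 over the nonsingleton members of the nest of $Z$. The terms $\mu$ telescope, and $\mu(\{v\})=[v\notin Y]$. Adding $\sigma(K)$ to both sides for every component $K$ gives
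$$|Z\setminus Y|+\sum_S\sigma(S)\succeq\sum_K\psi(K)=k(Z)-t .$$
The last equality holds because $\psi(K)=0$ if $K$ is paired with a component, and $\psi(K)=1$ otherwise. Add the same relation with $Y$ and $Z$ interchanged. The values of $\sigma$ on partners cancel. ∥

**Corollary 4.4.** *Let the second side be a set $X$, and let $Z=X\setminus B(X)$.*

(i) *If $X$ is matchable, then $|X\triangle Y|-k(Y)\succeq0$.*

(ii) *Fix $u\in V$. If $u\in X\cap Y$ and $X-u$ is matchable, then*
$$|X\triangle Y|-k(Y)+1\succeq\tfrac2n\,|K_u(Y)\triangle K_u(Z)| .$$

*Proof.* Write $B=B(X)$. Then $|Y\triangle Z|=|X\triangle Y|+2|B\cap Y|-|B|$ and $k(Z)=|B|+\operatorname{def}(X)$. Theorem 4.3 becomes
$$|X\triangle Y|-k(Y)+\operatorname{def}(X)\succeq2\Bigl(\sum_K\psi(K)-|B\cap Y|\Bigr), \tag{4.3}$$
where $K$ ranges over the components of $Z$.

Fix a maximum matching of $\langle X\rangle$, missing $u$ in case (ii). Suppose that it matches $b\in B$ to $v\in K$. Disclose the records of $v$ and $b$ in the answers to the key of $K$. On a clean cell with $\psi(K)=0$, the partner of $K$ is a component of $Y$ containing $v$ but not $b$. So $b\notin Y$. Hence $\psi(K)\succeq[b\in Y]$, and (A) yields (i).

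In case (ii) the component $K=K_u(Z)$ is left over, so the left side of (4.3) is $\succeq2\psi(K)$. It remains to show that $n\psi(K)\succeq|K_u(Y)\triangle K|$. Disclose the records of $u$. The relation is immediate on dirty cells and where $\psi(K)=1$. On a clean cell with $\psi(K)=0$, the partner of $K$ is $K_u(Y)$. There $|K_u(Y)\triangle K|\le_L\Delta_q\le_L\Phi_h$, where $q$ is the key of $K$. ∥

## 5. Bounding the Errors via Sums of Squares

Many small families of linear maps have small collision probability. We need more: the bound on that probability must itself have a small factorization. The construction combines multivariate polynomial evaluation with the expander walks of [1].

**Lemma 5.1.** *Let $N$ and $1/\varepsilon$ be $n^{O(1)}$. There is a list $\mathcal H$ of $n^{O(1)}$ linear maps from $\mathbb F_2^N$ to strings of $O(\log n)$ bits such that, for every coordinate $i$,*
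$$[a_i\ne b_i]\cdot\operatorname*{avg}_{h\in\mathcal H}\,[h(a)=h(b)]\le_S\varepsilon\,[a_i\ne b_i].$$

*Proof.* We work on the two rectangles where $a_i\ne b_i$, and may assume $N\ge4$.

*Step 1: error $1/8$.* Put $r=\lceil\sqrt{\log_2N}\rceil$ and $m=\lceil\log_2N/\log_2r\rceil\le r^2$. Let $F$ be a field of characteristic two with $16mr\le|F|<32mr$. Then $|F|\le r^8$, and so
$$|F|^m\le(rN)^8,\qquad |F|^r\le2^{8r^2}\le N^{32}.$$

Write the coordinates of $a$, padded with zeros, on the leaves of an $r$-ary tree of height $m$. Given $\xi\in F^m$, label each node of height $j$ by $\sum_{l=0}^{r-1}\xi_j^{\,l}\gamma_l$, where $\gamma_0,\dots,\gamma_{r-1}$ are the labels of its children. For $\zeta\in F$, let $g_{\xi,\zeta}(a)$ consist of the first four bits of $\zeta$ times the root label. These maps are linear. Let $\mathcal G$ be their list.

Let $p_j$ indicate that the labels for $a$ and $b$ differ at all ancestors of leaf $i$ of heights $0,\dots,j$. Thus $p_0=1$. Fix $\xi_1,\dots,\xi_{j-1}$. The average of $p_{j-1}-p_j$ over $\xi_j$ is at most $r/|F|$, since a nonzero polynomial of degree less than $r$ has fewer than $r$ roots. This average depends on at most $m+r$ labels from each side. As $|F|^{m+r}$ is polynomial, the bound holds in the sense of $\le_L$. Summation gives $1-\operatorname{avg}_\xi p_m\le_L1/16$.

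If the root labels differ, exactly one sixteenth of the values $\zeta$ give a collision. Writing $e_g=[g(a)=g(b)]$, we conclude that
$$\operatorname*{avg}_{g\in\mathcal G}e_g\le_L1/8. \tag{5.1}$$

*Step 2: error $\varepsilon$.* There is a regular multigraph of constant degree on $\mathcal G$ whose normalized adjacency matrix $A$ has norm at most $1/4$ on vectors of mean zero (see [2, Chapter 21]). Put $T=\lceil\log_2(1/\varepsilon)\rceil$. Let $\mathcal H$ consist of the maps $(g_1,\dots,g_T)$ given by walks in this graph.

Define vectors indexed by $\mathcal G$ by $f_0=1$ and $f_{j+1}(g)=e_g\,(Af_j)(g)$. For $j\le T$ their entries are matrices of rank $2^{O(T)}=n^{O(1)}$. The mean of $f_T$ is the collision probability that we must bound. Write $\|f\|^2=\operatorname{avg}_g f(g)^2$.

Let $\bar f$ be the mean of $f_j$, and write $Af_j=\bar f+f'$. We have
$$2\bar f^{\,2}e_g+2f'(g)^2-f_{j+1}(g)^2=e_g\bigl(\bar f-f'(g)\bigr)^2+2(1-e_g)f'(g)^2\ \ge_S0 .$$
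Average over $g$, and use (5.1) multiplied by $2\bar f^{\,2}$. This gives
$$\|f_{j+1}\|^2\le_S\tfrac14\bar f^{\,2}+2\|f'\|^2\le_S\tfrac14\|f_j\|^2 .$$
The last difference is a positive semidefinite quadratic form in the entries of $f_j$, hence a sum of $|\mathcal G|$ squares. Adding these relations with suitable weights gives $\|f_T\|^2\le_S\varepsilon^2$. Finally,
$$2\varepsilon\operatorname{avg}f_T=\varepsilon^2+\|f_T\|^2-\|f_T-\varepsilon\|^2\le_S2\varepsilon^2 .\quad ∥$$

**Theorem 5.2.** *Let $\eta>0$ with $1/\eta=n^{O(1)}$.*

(i) *For arbitrary $Y$ and matchable $X$, we have $|X\triangle Y|-\operatorname{def}(Y)+\eta\ge_S0$.*

(ii) *Fix $u$. For critical $Y\ni u$, and $X\ni u$ with $X-u$ matchable,*
$$|X\triangle Y|-k(Y)+1+\eta\ge_S\tfrac2n\,|K_u(Y)\triangle K_u(X\setminus B(X))| .$$

*Proof.* With $Y'=Y\setminus B(Y)$ we have
$$|X\triangle Y|-\operatorname{def}(Y)=|X\triangle Y'|-k(Y')+2|B(Y)\setminus X| . \tag{5.2}$$
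The last term is $\ge_L0$, so in (i) we may also take $Y$ critical.

On each rectangle of Lemma 3.1, average Corollary 4.4 over $h\in\mathcal H$. By Lemma 5.1, $\operatorname{avg}_h\Phi_h\le_S\varepsilon\sum_q\Delta_q$. The sum is $\le_L$ the number of questions times the number of records. This number and the coefficient $n^c$ are independent of $\varepsilon$, so a suitable $\varepsilon$ with $1/\varepsilon=n^{O(1)}$ makes the error at most $\eta$. ∥

## 6. An Exact Factorization and Its Projection

Let $Y$ be critical and $X$ matchable, and put $s=|X\triangle Y|-k(Y)$. We shall arrange that hashing errs only on rectangles where $s$ is provably bounded away from zero.

**Lemma 6.1.** *Let $\varphi$ be a Boolean function of subsets of $V$ with a circuit of size $n^{O(1)}$. On the pairs with $\varphi(K)=1$ and $\varphi(K')=0$, we have $|K\triangle K'|\ge_S1/2$.*

*Proof.* List the $m$ gates, of fan-in at most two, in topological order, with the inputs included and the output last. Let $\omega_i$ indicate that gate $i$ has different values on $K$ and $K'$. Apply Lemma 5.1 to the vectors of gate values, and let $\pi_i$ be the collision probability when only the first $i$ values are retained.

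By linearity, $\pi_{i-1}-\pi_i\le_L\pi_{i-1}\omega_i$. For an input gate this is $\le_L\omega_i$. For a gate with predecessors $j,j'$ it is $\le_L\pi_{i-1}(\omega_j+\omega_{j'})\le_S2\varepsilon$. Moreover $\pi_0=1$ and $\pi_m=\pi_m\omega_m\le_S\varepsilon$. Summation gives $1\le_S|K\triangle K'|+(2m+1)\varepsilon$. Take $\varepsilon=1/(4m+2)$. ∥

The *candidates* of $X$ are the components of the sets $X'\setminus B(X')$, where $X'=X\triangle\{a\}$ and $a\in V$. There are at most $n^2$ of them.

Call a rectangle *exceptional* if there are a node $r$ and a function $\varphi$, with a circuit of polynomial size, such that for all $(Y,X)$ in the rectangle

- $r\in Y$ and $\varphi(K_r(Y))=1$, and
- $\varphi$ vanishes on every candidate of $X$.

**Lemma 6.2.** *On an exceptional rectangle, $s\ge_S\delta$, where $\delta=1/(4n^2)$.*

*Proof.* Put $\eta=1/(8n^2)$ and $s'=s+\eta$. By Theorem 5.2(i), $s'\ge_S0$.

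Fix a perfect matching $M$ of each $\langle X\rangle$. Let $I_u$ indicate that $u\in Y$ and $M$ does not match $u$ to a node of $Y$. Let $J_{uv}$ indicate that $uv\in M$ and $u,v\notin Y$. Both are constant on the cells of a view. For a component $K$ of $Y$, put $D(K)=\sum_{u\in K}I_u$. Then
$$s=\sum_K\bigl(D(K)-1\bigr)+2\sum_{uv\in E}J_{uv}. \tag{6.1}$$
We derive three bounds. Each is checked on the cells where its indicator is $1$; elsewhere it follows from $s'\ge_S0$.

First, $2J_{uv}\le_Ss'$. Indeed, apply Theorem 5.2(i) to $Y$ and $X-u-v$.

Second, $2I_uI_v\le_Ss'$ when $u\ne v$ lie in the same component of $Y$. Delete $u,v$ from $Y$, and delete from $X$ the ends of any edges of $M$ at $u$ and $v$. The distance drops by two. The set $Y-u-v$ still has at least $k(Y)$ odd components, so Theorem 5.2(i) gives the bound.

Third, $I_u\le_Sns'$ when $u\in K_r(Y)$. Let $a=u$ if $u\notin X$, and let $a$ be the mate of $u$ otherwise. For $X'=X\triangle\{a\}$, the set $X'-u$ is matchable and $|X'\triangle Y|=|X\triangle Y|-1$. Theorem 5.2(ii) gives $s'\ge_S\frac2n|K_r(Y)\triangle K'|$ for a candidate $K'$ determined by $X$ and $u$. Now use Lemma 6.1.

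Address the components by their least nodes. Each $D(K)$ has polynomial rank, so
$$D(K)-1=D(K)\bigl(D(K)-1\bigr)-\bigl(D(K)-1\bigr)^2\le_S2\sum_{\{u,v\}\subseteq K}I_uI_v .$$
Insert this in (6.1) for all $K\ne K_r(Y)$. The first two bounds and $-s\le_S\eta$ give
$$1-D(K_r(Y))\le_Sn^2s'+\eta .$$
The third bound gives $D(K_r(Y))\le_Sn^2s'$. Hence $1\le_S2n^2(s+\eta)+\eta$, which implies the lemma. ∥

**Theorem 6.3.** *For arbitrary $Y$ and matchable $X$, we have $|X\triangle Y|-\operatorname{def}(Y)\ge_S0$.*

*Proof.* By (5.2) and Lemma 3.1, it suffices to prove $s\ge_S0$ when $Y$ is critical and a fixed $w$ is generic for $Y$ and $Z=X\setminus B(X)$.

Each question $q$ names a node $r$: the node in the key, or the tail of the edge. The answer of $Y$ is empty if $r\notin Y$. Otherwise it is $a_q(K_r(Y))$, where by Lemma 3.2 the function $a_q$ is computed by a circuit of polynomial size. This circuit defines $a_q$ on all subsets of $V$.

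Let $\mathcal A_q(X)$ consist of $\emptyset$, the answer of $Z$ to $q$, and the sets $a_q(K')$ for all candidates $K'$ of $X$. Lemma 5.1 bounds collision probabilities pointwise. By a union bound, there is a list of polynomial length that contains, for every $X$, a linear map $h_0$ injective on each $\mathcal A_q(X)$. Partition the sets $X$ according to $h_0$, and consider one part.

Average Corollary 4.4(i) over the maps $(h_0,h)$ with $h\in\mathcal H$. Let $e^0_q$ indicate that $h_0$ agrees on the two answers to $q$. Lemma 5.1, multiplied by $e_q^0$, gives
$$s+\Xi\ge_S0,\qquad\text{where }\ \Xi=\varepsilon n^c\sum_qe^0_q\Delta_q\ \ge_L0 .$$
Choose $\varepsilon$, with $1/\varepsilon=n^{O(1)}$, so that $\Xi\le_L\delta$.

Expand $e_q^0\Delta_q$ as a sum of indicators of rectangles by specifying a record, the side whose answer contains it, and the common value of $h_0$. We claim that each such rectangle is exceptional. On it, the answer of $Y$ differs from that of $Z$ but has the same image, so it is not in $\mathcal A_q(X)$. In particular it is nonempty, and $r\in Y$.

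Let $\varphi(K)$ say that $a_q(K)$ has the specified image, and contains or omits the record as specified for the side $Y$. Then $\varphi(K_r(Y))=1$. If $\varphi(K')=1$ for a candidate $K'$, injectivity would make $a_q(K')$ the answer of $Z$, although the two differ at the record. This proves the claim.

Lemma 6.2 now gives $\Xi\,(s-\delta)\ge_S0$. Every term on the right of the identity
$$s=\Bigl(1-\frac\Xi\delta\Bigr)(s+\Xi)+\frac\Xi\delta\,(s-\delta)+\frac{\Xi^2}\delta$$
is therefore $\ge_S0$. ∥

The last step is the standard passage from a factorization to a lifting [9], [18].

*Proof of Theorem 2.1.* By Theorem 6.3 there are positive semidefinite matrices $\Lambda_Y,\Theta_X$ of order $r=n^{O(1)}$ with $|X\triangle Y|-\operatorname{def}(Y)=\operatorname{tr}(\Lambda_Y\Theta_X)$. Let $Q$ be the projection onto $x$ of the system
$$0\le x\le1,\qquad \Theta\text{ positive semidefinite},\qquad d(x,Y)-\operatorname{def}(Y)=\operatorname{tr}(\Lambda_Y\Theta)\quad(Y\subseteq V).$$
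At most $n+r^2$ of these equations are independent, and the formulation has size $r+2n$. Taking $\Theta=\Theta_X$ shows that the convex set $Q$ contains every vertex of $P$. Since $\operatorname{tr}(\Lambda_Y\Theta)\ge0$, every point of $Q$ satisfies (2.1). ∥

We close with three remarks on the scope of the result.

First, we have not shown how to write down the equations of the formulation in polynomial time, and we have made no attempt to keep the exponent small.

Second, all of Section 4 is linear. Semidefiniteness enters at only two places: Step 2 of Lemma 5.1, and the squares $(D(K)-1)^2$ in Lemma 6.2.

Third, the argument does not establish the inequalities (2.2) beyond those of Corollary 2.2. If some nodes have coefficient zero, an unpaired member can be assigned $\psi=1$ only when it meets the support of the inequality. That is a question about the intersection of two sets, whereas Lemma 5.1 tests only equality. We leave open whether $P$ itself has a formulation of polynomial size.

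## References

[1] M. Ajtai, J. Komlós and E. Szemerédi, "Deterministic Simulation in LOGSPACE." *Proc. 19th STOC*, 1987, 132–140.

[2] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[3] E. Balas and W. Pulleyblank, "The Perfectly Matchable Subgraph Polytope of a Bipartite Graph." *Networks*, 13, 1983, 495–516.

[4] E. Balas and W. Pulleyblank, "The Perfectly Matchable Subgraph Polytope of an Arbitrary Graph." *Combinatorica*, 9, 1989, 321–337.

[5] M. Cygan, H. N. Gabow and P. Sankowski, "Algorithmic Applications of Baur-Strassen's Theorem: Shortest Cycles, Diameter, and Matchings." *J. ACM*, 62, 2015.

[6] J. Edmonds, "Maximum Matching and a Polyhedron with 0,1-Vertices." *J. Res. Nat. Bur. Stand.*, 69B, 1965, 125–130.

[7] Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary, "Extended Formulations, Non-negative Factorizations and Randomized Communication Protocols." arXiv:1105.4127.

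[8] S. Fiorini, T. Huynh and S. Weltge, "Strengthening Convex Relaxations of 0/1-Sets Using Boolean Formulas." arXiv:1711.01358.

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of Convex Sets and Cone Factorizations." *Math. Oper. Res.*, 38, 2013, 248–264.

[10] P. Hrubeš, "On ε-Sensitive Monotone Computations." *Computational Complexity*, 29, 2020.

[11] M. Karchmer and A. Wigderson, "Monotone Circuits for Connectivity Require Super-Logarithmic Depth." *SIAM J. Discrete Math.*, 3, 1990, 255–265.

[12] L. Lovász and M. D. Plummer, *Matching Theory*. North-Holland, 1986.

[13] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching Is as Easy as Matrix Inversion." *Combinatorica*, 7, 1987, 105–113.

[14] OpenAI, "Exponential PSD Rank of Positively Shifted Matching Matrices." Preprint, github.com/openai/math, October 2026.

[15] T. Rothvoss, "The Matching Polytope Has Exponential Extension Complexity." *J. ACM*, 64, 2017, Article 41.

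[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[17] L. G. Valiant, "Short Monotone Formulae for the Majority Function." *J. Algorithms*, 5, 1984, 363–366.

[18] M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs." *J. Comput. System Sci.*, 43, 1991, 441–466.
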